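# Estimating the Error of an Adaptive Subspace Algorithm from Its Deviation from Orthonormality

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether the matrix $W^HW-I$ of an unconstrained subspace tracker reveals the distance from the range of $W$ to its target. We consider a fixed low-dimensional signal subspace in dimension $n$, at bounded signal-to-noise ratio. For Oja's subspace rule with the noise floor subtracted, the singular values of $W$ are found to be the secants of the principal angles. More precisely, with step sizes of order $1/n$ and clipped singular values, their inverse squares estimate the squared cosines with mean square error $O(1/n)$ at every time after $O(n\log n)$ samples. This requires a moment bound and nondegenerate noise, but no eigengap, no stationarity, and no condition on the initial subspace. For circular Gaussian data in white noise, two further results are obtained. First, above the phase transition, MUSIC applied to the unnormalized iterate attains the rate $n^{-3/2}$ of batch G-MUSIC for closely spaced sources on a uniform linear array. Second, for arrays of any size, in the small step-size limit over a finite horizon started at the true subspace, one iterate provides its own DOA confidence intervals. In the latter limit, the steady-state deviation of Yang's LMS algorithm is also given in closed form and is shown not to depend on the sources.**

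***Index Terms*—Adaptive MUSIC, error estimation, large arrays, Oja's rule, principal angles, subspace tracking.**

## I. INTRODUCTION

### Unconstrained Subspace Tracking

SEVERAL CLASSICAL algorithms track an $r$-dimensional subspace with an $n\times r$ matrix $W_t$ whose columns are never orthonormalized [2]–[4]. Delmas and Cardoso [1], [5] obtained the asymptotic distribution of $W_tW_t^H$ for such algorithms. For the LMS algorithm of Yang and Xu with step size $\gamma$, they showed that the subspace error is of order $\gamma^{1/2}$, whereas $W_t^HW_t-I$ is negligible at that order. Their simulations suggested the order $\gamma$. The deviation from orthonormality thus has the size of the *squared* error and, unlike the error, it is observable. The purpose of this paper is to find out whether one measures the other.

Error assessment for streaming algorithms has so far used other means. Lunde, Sarkar, and Ward [6] bootstrap the error of Oja's algorithm. Entrywise and rank-$r$ inference are developed in [7] and [8], and data-dependent upper envelopes in [9]. These methods are designed for a fixed covariance matrix whose dominant eigenspace is identifiable. Gap-free results such as [10] are a priori upper bounds. When $n$ is comparable to $1/\gamma$, the principal angles do not vanish, and Wang, Eldar, and Lu [11] computed their limits over finite horizons as functions of the unknown model parameters.

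In batch processing, nonvanishing angles can be estimated by random matrix formulas, as in G-MUSIC [12], [13], by sample splitting [14], or by eigenvalue ratios [15]. The idea that a norm may encode an overlap also occurs in the theory of optimized on-line perceptron learning that began with [16], where the rule is tuned to a known data model. We know of no earlier result that estimates all the principal angles of a single recursive run without an eigengap or stationarity.

### Algorithms Under Study

Let $\Pi$ be the orthogonal projector onto a fixed signal subspace $\mathcal S$, and set $\Pi^\perp=I-\Pi$ and $m=n-r\ge1$. In the array model of [1], the snapshot $x_t$ has covariance

$$R_t=\Sigma_t+\sigma_t^2I,\qquad \Sigma_t=\Pi\Sigma_t\Pi\succeq0. \tag{1}$$

Define $P_t=W_tW_t^H$, $G_t=W_t^HW_t$, and $\Delta_t=G_t-I$, and let $\hat\Pi_t$ be the orthogonal projector onto the range of $W_t$. We consider

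$$W_{t+1}=W_t+\gamma_th_t,\qquad h_t\stackrel{\text{def}}{=}(I-P_t)M_tW_t-\kappa M_tW_t\Delta_t \tag{2}$$

$$M_t\stackrel{\text{def}}{=}x_tx_t^H-\beta\hat\sigma_t^2I,\qquad \hat\sigma_t^2\stackrel{\text{def}}{=}\|(I-\hat\Pi_t)x_t\|^2/m. \tag{3}$$

The choice $(\kappa,\beta)=(1,0)$ is *Yang's rule* [2], [3], analyzed in [1], and $(0,0)$ is *Oja's rule* [4]. We call $(0,1)$ the *centered rule*. With $y_t=W_t^Hx_t$, it reads

$$h_t=(x_t-W_ty_t)y_t^H+\hat\sigma_t^2W_t\Delta_t. \tag{4}$$

It stores only $W_t$, costs $O(nr^2)$ operations per sample, and uses no model parameter. Its last term pushes $W_t$ *away* from orthonormality.

*Outline of the Paper:* Section II contains the three main results.

- For step sizes of order $1/n$ and clipped singular values, Theorem 1 identifies the singular values of the centered rule with the secants of the principal angles, under moment and nondegeneracy conditions.
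- In the Gaussian model above the phase transition, Theorem 2 adds that $P_t$ estimates the bilinear forms of $\Pi$ consistently from any start.
- For Gaussian data and any array size, Theorem 3 shows that $\Delta_t/m$ is the asymptotic covariance of the error, over a finite horizon started at the true subspace.

Section III treats colored noise, orthonormalized algorithms, and direction-of-arrival (DOA) estimation. Section IV works out an example. All proofs are collected in Section VI.

## II. ASYMPTOTIC PERFORMANCE ANALYSIS

### A. A Short Review of Two Standard Results

For $W$ of full rank, define

$$U\stackrel{\text{def}}{=}WG^{-1/2},\qquad C\stackrel{\text{def}}{=}U^H\Pi U. \tag{5}$$

The eigenvalues of $C$ are $\cos^2\phi_a$, where $\phi_1\le\dots\le\phi_r$ are the principal angles from the range of $W$ to $\mathcal S$. Let $s_1\le\dots\le s_r$ be the singular values of $W$. The Hoffman–Wielandt inequality [17] gives

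$$\sum_{a=1}^r(\cos^2\phi_a-s_a^{-2})^2\le\|C-G^{-1}\|_{\rm Fro}^2. \tag{6}$$

We also use the martingale central limit theorem [18, Th. 7.1.4] in the following form. Consider a sequence of martingales, started at zero, whose cumulated conditional covariances converge in probability to a deterministic continuous function of time. If the sum of the fourth moments of their increments tends to zero, they converge in law to the Gaussian process with independent increments and that covariance.

Below, $\|\cdot\|$ is the Euclidean or spectral norm, and $\{A,B\}=AB+BA$.

### B. Assumptions

In Sections II-B to II-D, we take $\kappa=0$ and add a *clipping* step. After each update, the squared singular values of $W$ are moved to the nearest points of $[1/2,\sqrt m]$, and the singular vectors are kept. The matrix $W_0$ is arbitrary within these bounds.

The first theorem does not require the form (3). Let $E_t$ denote conditional expectation given the past $\mathcal F_t$, which determines $W_t$ and $\gamma_t$. Let $M_t$ be any Hermitian, $\mathcal F_{t+1}$-measurable matrix such that, for some constant $L\ge1$:

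- **A1)** $\dim\mathcal S\le L\sqrt m$, and $\|E_tM_t-\Sigma_t\|\le L/\sqrt m$ for some $\Sigma_t=\Pi\Sigma_t\Pi\succeq0$.
- **A2)** $E_t|u^HM_tv|^4\le L$ for all unit vectors $u,v$.
- **A3)** $E_tM_t^2\succeq(m/L)I$.
- **A4)** $1/L\le m\gamma_t\le L$.

The matrix $\Sigma_t$ may be singular or zero, and it may be chosen adversarially from the past. In these sections, $K$ and the constants implied by $O(\cdot)$ depend only on $r$ and $L$, and $K$ may change from line to line.

By the *Gaussian model*, we mean that $\dim\mathcal S=r$ and that, given $\mathcal F_t$, the vector $x_t$ is zero-mean circular Gaussian with covariance (1), where $\sigma_t^2\ge1/L$ and $\|R_t\|\le L$.

*Lemma 1:* In the Gaussian model, for $m\ge K$, the matrices (3) with $\beta=1$ satisfy A1–A3 with $K$ in place of $L$.

### C. Local Characterization of the Update

We drop the index $t$ and denote by $W^+$ the update before clipping. Set

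$$H=U^HMU,\qquad H_\perp=U^H\Pi^\perp MU,\qquad J=(I-\gamma GH)^{-1},\qquad T=G^{-1/2}J.$$

*Lemma 2:* Whenever $J$ exists,

$$\tilde W\stackrel{\text{def}}{=}W^+T=U+\gamma MUJ \tag{7}$$

$$\begin{aligned}\tilde F&\stackrel{\text{def}}{=}T^H\big(I-(W^+)^H\Pi W^+\big)T\\&=G^{-1}-C+\gamma(H_\perp J+J^HH_\perp^H)+\gamma^2J^HU^HM(P-\Pi)MUJ.\end{aligned} \tag{8}$$

If $\tilde G=\tilde W^H\tilde W$ is invertible, the value of $G^{-1}-C$ at $W^+$ is similar to $\tilde G^{-1}\tilde F$.

The leading increment in (8) involves $M$ only through $\Pi^\perp M$, whose mean is negligible whatever the signal. Meanwhile, the noise adds $\gamma^2U^HM^2U$, which is of order $1/m$, to $\tilde G$. The noise itself therefore contracts $G^{-1}-C$. To express this, fix $u\perp\mathcal S$ with $\|u\|\le1$, and define

$$\Psi\stackrel{\text{def}}{=}\|G^{-1}-C-m^{-1/2}I\|_{\rm Fro}^2+\|U^Hu\|^2. \tag{9}$$

*Lemma 3:* Under A1–A4, we have $\Psi_t\le4r+1$ and

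$$E_t\Psi_{t+1}\le\Big(1-\frac1{2L^3m}\Big)\Psi_t+\frac K{m^2}. \tag{10}$$

### D. The Secant Law

*Theorem 1:* Consider (2) with $\kappa=0$ and clipping, under A1–A4. For every initial matrix and every $t\ge0$,

$$E\sum_{a=1}^r\big(\cos^2\phi_{a,t}-s_{a,t}^{-2}\big)^2\le E\|C_t-G_t^{-1}\|_{\rm Fro}^2\le\varepsilon_t\stackrel{\text{def}}{=}K\Big(e^{-t/(Km)}+\frac1m\Big). \tag{11}$$

If $\dim\mathcal S=r$, then for all deterministic unit vectors $u,v$,

$$E\,\frac{|u^H(P_t-\Pi)v|^2}{\|P_t\|^2}\le\varepsilon_t. \tag{12}$$

The theorem holds whether or not the subspace has been found. If a direction is lost because a source fades, or if $r$ exceeds $\dim\mathcal S$, the corresponding singular value is large. The factor $\|P_t\|$ in (12) is observable. We now show that it stays bounded in probability when

$$\Sigma_t\succeq\Big(\tfrac12\gamma_tm\sigma_t^4+\frac1L\Big)\Pi\qquad\text{for all }t. \tag{13}$$

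*Lemma 4:* Consider the clipped centered rule in the Gaussian model, under A4 and (13). There is $q\in(0,1/r]$, depending only on $r$ and $L$, with the following property. For $m\ge K$, some function $\Phi_t$ of $C_t$ satisfies

$$-\log\big[K(\cos^2\phi_{r,t}+1/m)\big]\le\Phi_t\le r\log(1+m)$$

$$E_te^{q\Phi_{t+1}}\le\Big(1-\frac1{Km}\Big)e^{q\Phi_t}+\frac Km. \tag{14}$$

*Theorem 2:* Under the assumptions of Lemma 4, as $m\to\infty$ with $r$ and $L$ fixed, we have $\|P_t\|=O_P(1)$ and

$$s_{a,t}^2-1=\tan^2\phi_{a,t}+O_P(m^{-1/2}),\qquad u^HP_tv=u^H\Pi v+O_P(m^{-1/2}). \tag{15}$$

These bounds are uniform over initial matrices, times $t\ge Km\log m$, and deterministic unit vectors $u,v$.

Thus, the eigenvalues of $W_t^HW_t-I$ are asymptotically the squared tangents of the principal angles. The algorithm lengthens $W_t$ by the amount needed to make the unobservable matrix $\Pi W_t$ orthonormal.

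### E. Arrays of Any Size

We now treat all three rules, without clipping and with a constant step size. Let $V$ be an orthonormal basis of $\mathcal S$, where $\dim\mathcal S=r$. We assume the following.

- **B1)** The $x_t$ are independent, zero-mean, and circular Gaussian, with covariance $V\Lambda(\gamma t)V^H+\sigma^2(\gamma t)I$. The functions $\Lambda\succeq0$ and $\sigma^2>0$ are fixed and continuous, or converge uniformly to such functions.
- **B2)** $W_0=V$, $\gamma\to0$, and $\gamma m\to\zeta\in[0,\infty)$.

A fixed array, as in [1], has $\zeta=0$. Let $V_0$ have a fixed number $p\le m$ of orthonormal columns orthogonal to $\mathcal S$, and define

$$Q_t=V^HW_t,\qquad D_t=\Delta_t/(\gamma m),\qquad \Xi_t=\gamma^{-1/2}V_0^HW_t. \tag{16}$$

To state their limits, put $\nu=(1-\beta)\sigma^2$, $S=I-\kappa\zeta D$, and

$$A=Q^H\Lambda Q+(1+\kappa)\nu\zeta D,\qquad \Gamma=\sigma^2S\big[Q^H\Lambda Q+\sigma^2(I+\zeta D)\big]S.$$

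*Lemma 5:* Assume B1–B2, and let $(Q,D,Y)$ solve on $[0,\tau]$

$$\dot Q=\Lambda QS-QA,\qquad Q(0)=I \tag{17}$$

$$\dot D=-(1+\kappa)\{Q^H\Lambda Q+\nu(I+\zeta D),\,D\}+\Gamma,\qquad D(0)=0 \tag{18}$$

$$\dot Y=-\{A,Y\}+\Gamma,\qquad Y(0)=0. \tag{19}$$

For $t=\lfloor\tau/\gamma\rfloor$, the pair $(Q_t,D_t)$ tends to $(Q(\tau),D(\tau))$ in probability. The matrix $\Xi_t$ tends in law to a matrix with independent zero-mean circular Gaussian rows $z$, with $Ez^Hz=Y(\tau)$.

Equation (18) governs the deviation from orthonormality, and (19) governs the error. For the centered rule, they coincide.

*Theorem 3:* For the centered rule under B1–B2, with $\tau>0$ and $t=\lfloor\tau/\gamma\rfloor$, the matrix $\Delta_t$ is positive definite with probability tending to one, and

$$\sqrt{n-r}\;V_0^HW_t\,(W_t^HW_t-I)^{-1/2} \tag{20}$$

tends in law to a $p\times r$ matrix of independent standard circular Gaussian entries.

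The normalization in (20) involves neither the step size nor the history of the source and noise powers.

### F. Analysis

Consider a stationary model with $\Lambda=\operatorname{Diag}(\rho_a)$, $\rho_a>0$, and set $\lambda_a=\rho_a+\sigma^2$. The solutions of (17)–(19) are then diagonal. By *steady state*, we mean the limit $\tau\to\infty$ taken after $\gamma\to0$.

*Fixed Array:* Here, $Q\equiv I$, and $Y_{aa}\to\sigma^2\lambda_a/(2\rho_a)$ for all three rules, in agreement with [1, eq. (46)]. On the other hand, $D_{aa}$ tends to $\sigma^2/4$ for Yang's rule and to $\sigma^2/2$ for Oja's rule. Theorem 3 therefore fails for both. For Yang's rule,

$$W_t^HW_t-I\simeq\tfrac14\gamma(n-r)\sigma^2I$$

in the sense of the above limits in probability. This explains the exponent observed in [1]. (The constant fitted in [1, Sec. IV] to the squared norm is about four times smaller than this formula gives for a unit-variance input. The scaling of that experiment is not stated.)

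*Large Array:* Let $c=\zeta\sigma^2>0$, $b=Q_{aa}^2$, and $\delta=\zeta D_{aa}$, so that the corresponding squared cosine is $b/(1+\delta)$. Then

$$\dot b=2b\big[\rho_a(1-\kappa\delta)-\rho_ab-(1+\kappa)\nu\delta\big] \tag{21}$$

$$\dot\delta=-2(1+\kappa)\big[\rho_ab+\nu(1+\delta)\big]\delta+c(1-\kappa\delta)^2\big[\rho_ab+\sigma^2(1+\delta)\big]. \tag{22}$$

If $\beta=0$, the two brackets in (22) agree, so $\delta$ increases to the smallest positive root of $2(1+\kappa)\delta=c(1-\kappa\delta)^2$. Equation (21) is then a logistic equation with a convergent growth rate. For the centered rule, $b\equiv1$ and (22) is linear. This gives the following steady states.

| Rule | Eigenvalue $\delta$ of $W^HW-I$ | Eigenvalue $b$ of $\Pi P\Pi$ |
|---|---|---|
| Yang | $d=\dfrac{\sqrt{1+c}-1}{\sqrt{1+c}+1}$ | $[1-d-2d\sigma^2/\rho_a]_+$ |
| Oja | $c/2$ | $[1-c\sigma^2/(2\rho_a)]_+$ |
| Centered | $\dfrac{c\lambda_a}{2\rho_a-c\sigma^2}$, or $\infty$ if $2\rho_a\le c\sigma^2$ | $1$ |

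For the first two rules, the deviation does not depend on the sources. It determines the angles only as $\rho_a/\sigma^2\to\infty$, when $\cos^2\phi\to2s^{-2}-1$ for Yang's rule and $\cos^2\phi\to s^{-2}$ for Oja's rule. The threshold $2\rho_a=c\sigma^2$, which also appears in (13), is the known phase transition of the orthonormalized algorithm [11].

## III. FURTHER INVESTIGATIONS

### A. The Real Case and Colored Noise

Theorem 1 uses neither circularity nor Gaussianity, and it applies to real data without change. It also covers unknown colored noise when two looks $x_t=a_t+z_t$ and $x_t'=a_t+z_t'$ at the same signal are available.

Suppose that $\dim\mathcal S\le L\sqrt m$ and that, given the past, $a_t,z_t,z_t'$ are independent zero-mean Gaussian vectors, all real or all circular. Let $a_t\in\mathcal S$ have covariance $\Sigma_t\preceq LI$. Let the two noises have a common, possibly time-varying, covariance $R_z$ with spectrum in $[1/L,L]$.

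Then $M_t=(x_tx_t'^H+x_t'x_t^H)/2$ has mean $\Sigma_t$ and satisfies A2 with a larger constant. The part of $M_tu$ that is bilinear in $(z_t,z_t')$ is uncorrelated with the rest. Hence, $E_t\|M_tu\|^2\ge\frac12\operatorname{Tr}(R_z)\,u^HR_zu$, which gives A3. Under A4, the secant law thus holds with no estimate of $R_z$.

### B. Comparisons with Other Estimation Techniques

*Orthonormalized Algorithms:* Any two orthonormal $n\times r$ matrices differ by a unitary transformation. No unitarily invariant function of such a matrix can therefore indicate its error. The discarded information can, however, be kept in an $r\times r$ Hermitian matrix $\hat C_t$. Let $U_0$ be orthonormal and $0\preceq\hat C_0\preceq I$, and use the QR factorization

$$(I+\gamma_tM_t)U_t=U_{t+1}\mathsf R_t,\qquad \hat C_{t+1}=\mathsf R_t^{-H}\big(\hat C_t+2\gamma_tU_t^HM_tU_t\big)\mathsf R_t^{-1}. \tag{23}$$

The eigenvalues of $\hat C_{t+1}$ are then clipped to $[0,1]$. We set $\hat C_{t+1}=0$ if $\mathsf R_t$ is singular.

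*Corollary 1:* Under A1–A4, $E\|\hat C_t-U_t^H\Pi U_t\|_{\rm Fro}^2\le\varepsilon_t$. In the Gaussian model under A4, this applies to

$$M_t=(x_tx_t^H-\hat\sigma_t^2I)/(1+\gamma_t\hat\sigma_t^2),$$

for which $U_{t+1}$ is exactly the orthonormalization of $(I+\gamma_tx_tx_t^H)U_t$.

The standard form of Oja's algorithm can thus report all its principal angles with no change to its iterates and with $O(r^2)$ extra memory.

*Batch G-MUSIC:* This estimator multiplies each sample eigenvector by an estimate of the secant of its angle, computed from the sample eigenvalues and the Marchenko–Pastur law [13, eq. (16)]. Theorem 2 shows that the centered rule performs the corresponding rescaling by itself, with $O(nr)$ memory and for time-varying sources. We do not claim that it matches the variance or the detection threshold of the batch method.

### C. Application to DOA Tracking

Let $\mathcal S$ be spanned by the steering vectors $e(\theta_1),\dots,e(\theta_r)$. As in [1], the estimate $\hat\theta_j$ minimizes $e^H(\theta)(I-P_t)e(\theta)$. We take the minimum over a compact interval that has $\theta_j$ in its interior and contains no other zero of $e^H\Pi^\perp e$.

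*Corollary 2:* In the setting of Theorem 3, let the array be fixed, let $e$ be twice continuously differentiable, and suppose that $\Pi^\perp e'(\theta_j)\ne0$. Then $(\hat\theta_j-\theta_j)/\sqrt{\hat v_j}$ tends in law to $\mathcal N(0,1)$, where

$$\hat v_j=\frac{e^H(P_t^2-P_t)e}{2(n-r)\,e'^H(I-P_t)e'}\bigg|_{\theta=\hat\theta_j}. \tag{24}$$

In steady state, (24) estimates the variance given in [1, eq. (75)]. It does so from the single matrix $P_t$, and it remains valid when the source and noise powers vary as in B1.

*Corollary 3:* In the setting of Theorem 2, let $e(\theta)=n^{-1/2}(1,e^{i\theta},\dots,e^{i(n-1)\theta})^T$ and $\theta_j=\theta_0+\omega_j/n$, with fixed distinct $\omega_j$. Let the search intervals be fixed in the variable $\omega=n(\theta-\theta_0)$. Then, uniformly in $W_0$ and $t\ge Km\log m$,

$$\hat\theta_j-\theta_j=O_P(n^{-3/2}).$$

## IV. A WORKED EXAMPLE

Consider two uncorrelated sources of power $\sigma_1^2$ on the array of Corollary 3, with $0<|\omega_1-\omega_2|<2\pi$. Let $g$ and $g'$ be the value and the derivative of $\sin(\omega/2)/(\omega/2)$ at $\omega_1-\omega_2$. The signal eigenvalues tend to $\sigma_1^2(1\pm g)$, and we assume that both exceed $c\sigma^2/2$.

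MUSIC may be applied to $P_t$ or to $\hat\Pi_t$, for each of the three rules. By Lemma 5, the limiting localization function weights the signal eigenvectors by $b$ in the first case and by $b/(1+\delta)$ in the second. By the table, the steady-state weights have the form $w_0-w_1/\rho_a$. We have $w_1=0$ for the unnormalized centered rule, and $w_1>0$ in the five other cases.

The limiting function is therefore that of $1-w_0e^H\Pi e+w_1e^H\Sigma^\#e$, where $\#$ denotes the pseudoinverse. With the phase reference at the array center,

$$\Sigma^\#e(\theta_1)=\frac{e(\theta_1)-g\,e(\theta_2)}{\sigma_1^2(1-g^2)}+o(1),$$

so the slope of the limiting function at $\omega_1$ is

$$-\frac{2w_1gg'}{\sigma_1^2(1-g^2)}.$$

Since $gg'\ne0$, the true DOA is not a stationary point in those five cases. This is the adaptive counterpart of the failure of batch MUSIC proved in [13]. In particular, orthonormalizing the output of the centered rule introduces this bias.

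For instance, take a separation of half a beamwidth ($g=2/\pi$), with $\sigma^2=c=1$ and $\sigma_1^2=5$. The formulas give the weights $b=(0.79,0.64)$ for Yang's rule, $(0.94,0.72)$ for Oja's rule, and $(1,1)$ for the centered rule. For the latter, $W^HW-I$ has eigenvalues $0.60$ and $1.07$, which correspond to angles of about $38^\circ$ and $46^\circ$.

## V. CONCLUSION

For Oja's subspace rule with the noise floor removed, the deviation from orthonormality measures the subspace error. In a large array, it gives the principal angles without an eigengap or stationarity. In the Gaussian model above the phase transition, it also removes the large-array bias of MUSIC. In an array of any size, over a finite horizon from the true subspace, it gives the asymptotic covariance of the error. Our results assume a fixed subspace, a fixed $r$, and a bounded signal-to-noise ratio. They do not cover the lag error caused by a continuously moving subspace, and the constants in Theorems 1 and 2 have not been evaluated.

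## VI. PROOFS

*Proof of Lemma 1:* Since $I-\hat\Pi$ is a projector of rank $m$, every moment of $\hat\sigma^2$ is $O(1)$, and

$$E_t\hat\sigma^2=\sigma^2+\frac{\operatorname{Tr}((I-\hat\Pi)\Sigma)}m,\qquad E_t(\hat\sigma^2-\sigma^2)^2=O(1/m). \tag{25}$$

Thus, $E_tM=\Sigma+O(1/m)$, and every moment of $u^HMv$ is bounded. This gives A1 and A2. For a circular Gaussian vector and any fixed matrix $F$,

$$E_t\big[(xx^H-R)F(xx^H-R)\big]=R\operatorname{Tr}(FR). \tag{26}$$

Taking $F=I$ and expanding $M^2$ yields

$$E_tM^2=m\sigma^2R+O(1), \tag{27}$$

which gives A3 for large $m$. Q.E.D.

*Proof of Lemma 2:* From (2), $W^+G^{-1/2}=U(I-\gamma GH)+\gamma MU$, which gives (7). Since $J=I+\gamma GHJ$,

$$T^HT=G^{-1}+\gamma(HJ+J^HH)+\gamma^2J^HHGHJ.$$

Subtracting $\tilde W^H\Pi\tilde W$ and using $HGH=U^HMPMU$ gives (8). Finally, $G^{-1}-C=G^{-1/2}(I-W^H\Pi W)G^{-1/2}$ is similar to $G^{-1}(I-W^H\Pi W)$. The value of the latter at $W^+$ is $T\tilde G^{-1}\tilde FT^{-1}$. Q.E.D.

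*Proof of Lemma 3:* Write $X=G^{-1}-C-m^{-1/2}I$ and $w=U^Hu$. After clipping, $-I\preceq X\preceq2I$, so $\Psi\le4r+1$.

For a full-rank matrix, clipping leaves $U$ unchanged. It replaces $G^{-1}$ by its Frobenius projection onto the convex set of Hermitian matrices with spectrum in $[m^{-1/2},2]$. This set contains $C+m^{-1/2}I$, so clipping does not increase $\Psi$.

Define $N=2\gamma H+\gamma^2U^HM^2U$ and

$$\xi=1+\|H\|+\|H_\perp\|+\|U^HMu\|+m^{-1/4}\|\Pi MU\|+m^{-1/2}\|MU\|.$$

Bound each squared norm by the sum of the squared moduli of its entries in orthonormal bases. Then A1, A2, and Minkowski's inequality give $E_t\xi^4=O(1)$.

Suppose first that $\xi\le\epsilon_0\sqrt m$, where $\epsilon_0$ is a small constant. Since $\|G\|\le\sqrt m$, we have $\|\gamma GH\|\le Lm^{-1/2}\xi\le1/2$, and $J=I+O(m^{-1/2}\xi)$. Lemma 2 gives

$$\begin{aligned}\tilde G&=I+N+O(m^{-3/2}\xi^3)\\ \tilde F&=X+m^{-1/2}I+\gamma(H_\perp+H_\perp^H)+O(m^{-3/2}\xi^2)\\ \tilde w\stackrel{\text{def}}{=}\tilde W^Hu&=w+\gamma U^HMu+O(m^{-3/2}\xi^2).\end{aligned} \tag{28}$$

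The increments of these three quantities from $(I,\,X+m^{-1/2}I,\,w)$ are $O(\xi^2/m)$. In particular, $\|\tilde G-I\|\le1/2$ if $\epsilon_0$ is small. By Lemma 2,

$$\Psi(W^+)=\operatorname{Tr}\big[(\tilde G^{-1}\tilde F-m^{-1/2}I)^2\big]+\tilde w^H\tilde G^{-1}\tilde w.$$

As a function of $(\tilde G,\tilde F,\tilde w)$, this expression has bounded second derivatives in the region considered. Its gradient at the base point is $O(\sqrt{\Psi_t})$. Taylor's formula therefore gives

$$\Psi_{t+1}\le\Psi_t+\mathcal L+O\big(m^{-3/2}\xi^3\sqrt{\Psi_t}+m^{-2}\xi^4\big), \tag{29}$$

where

$$\mathcal L=2\gamma\operatorname{Tr}\big[X(H_\perp+H_\perp^H)\big]+2\gamma\operatorname{Re}(w^HU^HMu)-\operatorname{Tr}\big[(2X^2+2m^{-1/2}X+ww^H)N\big].$$

Inequality (29) also holds when $\xi>\epsilon_0\sqrt m$. Indeed, $\Psi_{t+1}\le4r+1$ and $\mathcal L=O(\xi^2/m)$ are then both $O(m^{-2}\xi^4)$.

By A1, $E_tH_\perp$ and $E_tU^HMu$ are $O(m^{-1/2})$. By A1–A4, $E_tN=O(1/m)$ and

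$$E_tN\succeq\big(L^{-3}m^{-1}-O(m^{-3/2})\big)I.$$

Since $2X^2+ww^H\succeq0$ and $\Psi_t$ is bounded, (29) yields

$$E_t\Psi_{t+1}\le\Big(1-\frac1{L^3m}\Big)\Psi_t+O\big(m^{-3/2}\sqrt{\Psi_t}+m^{-2}\big).$$

The last term is at most $\Psi_t/(2L^3m)+K/m^2$, which proves (10). Q.E.D.

*Proof of Theorem 1:* Iterating (10) gives $E\Psi_t\le(4r+1)e^{-t/(2L^3m)}+2L^3K/m$. Removing the shift $m^{-1/2}I$ in (9) and using (6) proves (11).

If $\dim\mathcal S=r$ and $V$ is an orthonormal basis of $\mathcal S$, the matrix $V^HW$ is square. Hence,

$$\|\Pi P\Pi-\Pi\|=\|W^H\Pi W-I\|\le\|P\|\,\|C-G^{-1}\|.$$

Now use $P-\Pi=(\Pi P\Pi-\Pi)+\Pi^\perp P+\Pi P\Pi^\perp$ and $P=UGU^H$ to obtain

$$|u^H(P-\Pi)v|\le\|P\|\big(\|C-G^{-1}\|+\|U^H\Pi^\perp u\|+\|U^H\Pi^\perp v\|\big).$$

The bound on $E\Psi_t$, applied with $\Pi^\perp u$ and with $\Pi^\perp v$ in (9), gives (12). Q.E.D.

*Proof of Lemma 4:* Put $\epsilon=1/m$, $c=\gamma m\sigma^2$, $B=V^HU$, and $\Lambda=V^H\Sigma V$. The eigenvalues of $C=B^HB$ are $\mu_a=\cos^2\phi_a$. Choose $\mu_0\in(0,1/2)$, depending only on $L$, such that

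$$\big(2-(2+c)\mu\big)\big(c\sigma^2/2+1/L\big)-c\sigma^2\ge1/L\qquad\text{for }0\le\mu\le2\mu_0. \tag{30}$$

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[0,\mu_0]$ and to zero beyond $2\mu_0$. Define

$$f(\mu)=\int_\mu^\infty\frac{\chi(z)}{z+\epsilon}\,dz,\qquad\Phi(B)=\operatorname{Tr}f(B^HB).$$

Then $0\le\Phi\le r\log(1+m)$ and $e^\Phi\ge\mu_0/(\mu_r+\epsilon)$. Moreover, $\Phi\le r\log2$ if $\mu_r>\mu_0$.

On $\|B\|\le1$, the function $\Phi(B)+\log\det(B^HB+\epsilon I)$ has derivatives of orders one to three that are $O(1)$. The same is true of $\log\det(B^HB+I)$ on the whole space. By rescaling, the $j$th derivative of $\Phi$ is $O(m^{j/2})$ for $j=1,2,3$.

*1) The increment.* Redefine $\xi=1+\|H\|+\|V^HMU\|+m^{-1/2}\|MU\|$. All its moments are bounded, so the event $\xi>m^{1/8}$ has probability $O(m^{-k})$ for every $k$. Including or excluding this event changes the expectations below by $O(m^{-2})$.

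Outside this event, $\Phi_{t+1}=\Phi(B+\delta B)$, where $B+\delta B=V^H\tilde W\tilde G^{-1/2}$. By (7), the first line of (28), and $J=I+\gamma GH+O(\xi^2/m)$, we have $\delta B=O(\xi^2/m)$ and

$$\delta B=\gamma V^HMU-\tfrac12BN+\gamma^2V^HMPMU+B\,O(m^{-3/2}\xi^4)+O(m^{-2}\xi^3). \tag{31}$$

We expand $\Phi$ to second order. The remainder has mean $O(m^{3/2}m^{-3})=O(m^{-3/2})$.

*2) The linear term.* This term is $2\operatorname{Re}\operatorname{Tr}(f'(C)B^H\delta B)$. We have $\|f'(C)B^H\|\le\sqrt m$, whereas $f'(C)C$ and $Bf'(C)B^H$ have norm at most one. Terms of $E_t\delta B$ of the forms $O(m^{-2})$, $B\,O(m^{-3/2})$, and $O(m^{-3/2})B$ therefore contribute $O(m^{-3/2})$.

This covers the last two terms of (31), and it also covers the third. Indeed, for $M_0=xx^H-\sigma^2I$, identity (26) gives $E_tM_0PM_0=\Sigma P\Sigma+R\operatorname{Tr}(PR)$. Together with (25) and $\|P\|\le\sqrt m$, this yields

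$$E_tV^HMPMU=O(\sqrt m)B+O(1).$$

For the first two terms of (31), set $\bar H=B^H\Lambda B$. By (25) and (27),

$$E_tV^HMU=\Lambda B+O(1/m),\qquad E_tN=\gamma\big[2\bar H+c(\bar H+\sigma^2I)\big]+O(m^{-2}).$$

In an eigenbasis of $C$, condition (13) gives $\bar H_{aa}\ge(c\sigma^2/2+1/L)\mu_a$. Up to $O(m^{-3/2})$, the mean of the linear term is thus

$$\gamma\sum_af'(\mu_a)\big[(2-(2+c)\mu_a)\bar H_{aa}-c\sigma^2\mu_a\big]\le-\frac\gamma L\sum_a\frac{\chi(\mu_a)\mu_a}{\mu_a+\epsilon}, \tag{32}$$

where we used (30).

*3) The quadratic term.* Let $\Omega=(B^HB+\epsilon I)^{-1}$ and $\tilde\Omega=(BB^H+\epsilon I)^{-1}$. Expanding the log-determinant and using $I-B\Omega B^H=\epsilon\tilde\Omega$ shows that this term is $-\mathcal Q(\delta B)+O(\|\delta B\|^2)$, with

$$\mathcal Q(F)=\epsilon\operatorname{Tr}(\Omega F^H\tilde\Omega F)-\operatorname{Re}\operatorname{Tr}\big[(\Omega B^HF)^2\big].$$

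The real bilinear form associated with $\mathcal Q$ has norm $O(m)$. Its value on a pair $(BN,F)$ is only $O(\sqrt m\,\|N\|\,\|F\|)$, because $\|\epsilon\Omega\|,\|\Omega C\|\le1$ and $\|\tilde\Omega B\|,\|\Omega B^H\|\le\sqrt m$.

By (25) and (31), $\delta B$ differs from $\gamma V^HM_0U-\frac12BN$ by $O(m^{-3/2})$ in root mean square. Hence,

$$E_t\mathcal Q(\delta B)=\gamma^2E_t\mathcal Q(V^HM_0U)+O(m^{-3/2}).$$

Split $V^HM_0U$ into its mean $\Lambda B$ and the centered part $V^H(xx^H-R)U$. Since $\|B\Omega B^H\|\le1$, we have $\mathcal Q(\Lambda B)\ge-O(1)$. By (26), the centered part contributes

$$\epsilon\operatorname{Tr}(\Omega U^HRU)\operatorname{Tr}(\tilde\Omega V^HRV)-\big[\operatorname{Tr}\big(B\Omega B^H(\Lambda+\sigma^2I)\big)\big]^2\ge\frac{\epsilon\sigma^4}{(\mu_r+\epsilon)^2}-O(1).$$

*4) The drift.* Combining this bound with (32), we find

$$E_t\Phi_{t+1}-\Phi_t\le-\frac\gamma L\,\frac{\chi(\mu_r)\mu_r}{\mu_r+\epsilon}-\gamma^2m\sigma^4\Big(\frac\epsilon{\mu_r+\epsilon}\Big)^2+O(m^{-3/2}).$$

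One of $\mu_r/(\mu_r+\epsilon)$ and $\epsilon/(\mu_r+\epsilon)$ is at least $1/2$. For large $m$, the right side is therefore at most $-1/(Km)$ whenever $\mu_r\le\mu_0$.

When $\xi\le m^{1/8}$, we also have $|\Phi_{t+1}-\Phi_t|=O(m^{-1/2}\xi^2)\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain for $q\le1/r$

$$E_te^{q(\Phi_{t+1}-\Phi_t)}\le1+q(E_t\Phi_{t+1}-\Phi_t)+O(q^2/m+m^{-2}).$$

Fix $q$ small enough. If $\mu_r\le\mu_0$, this is at most $1-1/(Km)$. Otherwise, it is at most $1+K/m$, and $e^{q\Phi_t}\le2$. Both cases give (14). Q.E.D.

*Proof of Theorem 2:* Iterating (14) gives $Ee^{q\Phi_t}\le(1+m)e^{-t/(Km)}+K^2$, which is bounded for $t\ge Km\log m$. Hence, $(\cos^2\phi_{r,t}+1/m)^{-1}=O_P(1)$, and $\sec^2\phi_{r,t}=O_P(1)$ as $m\to\infty$.

By Lemma 1 and (11), $s_{a,t}^{-2}=\cos^2\phi_{a,t}+O_P(m^{-1/2})$ at these times, after enlarging $K$. Inverting this relation gives the first part of (15) and $\|P_t\|=s_{r,t}^2=O_P(1)$. The second part follows from (12). Q.E.D.

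*Proof of Lemma 5:* Equation (18) is a Lyapunov equation whose forcing term $\Gamma$ is nonnegative as long as $I+\zeta D\succeq0$. By continuity, $D\succeq0$ on $[0,\tau]$.

Stop the algorithm when $\|Q_t-Q(\gamma t)\|+\|D_t-D(\gamma t)\|$ first exceeds $1/(2\zeta+2)$. Before that time, for small $\gamma$, we have $G_t\succeq I/2$ and $\|W_t\|=O(1)$. All estimates below refer to times before stopping, and their constants do not depend on $\gamma$ or $m$. We evaluate $S$, $A$, and $\Gamma$ at $(Q_t,D_t)$, with $\gamma m$ in place of $\zeta$.

Let $Z=\Pi^\perp W$, and define $\eta\ge0$ by

$$m\eta^2\stackrel{\text{def}}{=}\|P-\Pi\|_{\rm Fro}^2=\|\Delta\|_{\rm Fro}^2+2\|Z\|_{\rm Fro}^2=O(1).$$

Since $(I-\hat\Pi)\Pi=(I-\hat\Pi)(\Pi-P)$, the first identity of (25) gives $E_tM=\Sigma+(\nu+O(\eta^2))I$. It follows that

$$E_th=\Sigma WS-W\big(A+O(\eta^2)\big). \tag{33}$$

We may also write

$$h=\Pi^\perp xy^HS+h',\qquad h'=(\Pi-P)xy^H-\kappa\Pi xy^H\Delta+\beta(1+\kappa)\hat\sigma^2W\Delta. \tag{34}$$

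The conditional $L^4$ norms of the two terms of $h$ are $O(\sqrt m)$ and $O(\sqrt m\,\eta)=O(1)$. By (26),

$$E_t\big[\|\Pi^\perp x\|^2yy^H\big]=m\sigma^2W^HRW+\sigma^4Z^HZ,$$

and therefore

$$E_th^Hh=m\big(\Gamma+O(\eta)\big). \tag{35}$$

Equations (33) and (35) imply $E_t\|Z_{t+1}\|_{\rm Fro}^2\le(1+O(\gamma))\|Z_t\|_{\rm Fro}^2+O(\gamma^2m)$. Over $\tau/\gamma$ steps, this gives $E\|Z_t\|_{\rm Fro}^2=O(\gamma m)$. Also, $\|\Delta_t\|_{\rm Fro}^2=O(\gamma^2m^2)=O(\gamma m)$. Thus, $E\eta_t^2=O(\gamma)$, whatever the size of $m$.

A direct computation from (2) gives

$$Q_{t+1}-Q_t=\gamma V^Hh',\qquad D_{t+1}-D_t=\gamma\big[-(1+\kappa)\{W^HMW,D_t\}+h^Hh/m\big].$$

These increments have conditional variances $O(\gamma^2)$. By (33) and (35), their conditional means are $\gamma$ times the right sides of (17) and (18), up to $\gamma(O(\eta_t)+o(1))$. Doob's inequality and Gronwall's lemma show that $(Q_t,D_t)$ stays within $o_P(1)$ of the solution, up to and including the stopping time. Stopping thus has vanishing probability, and the first assertion follows.

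Next, $\Xi_{t+1}=\Xi_t+\sqrt\gamma\,V_0^Hh$, where $V_0^Hh$ is bounded in $L^4$. By (33), this increment has conditional mean $-\gamma\Xi_t(A+O(\eta_t^2))$. It follows that $E\|\Xi_t\|^2=O(1)$.

The $L^4$ norm of $V_0^Hh'$ and the cross covariance of the jointly circular Gaussian vectors $V_0^Hx$ and $y$ are both $O(\sqrt\gamma\,\|\Xi_t\|)$. Up to an error of this order, (34) shows that the rows of $V_0^Hh$ are conditionally uncorrelated, with covariance $\Gamma$ and zero pseudocovariances.

By the theorem recalled in Section II-A, the martingale part of $\Xi$ converges to a circular Gaussian martingale $\mathcal M$ with independent rows of covariance $\int\Gamma$. Replacing $A+O(\eta_t^2)$ by its deterministic limit changes the cumulated drift by $o_P(1)$. The solution of the linear equation $\Xi=\mathcal M-\int\Xi A$ depends continuously on $\mathcal M$, so $\Xi_t$ converges in law to that solution. Its rows are independent circular Gaussian vectors whose covariance solves (19). Q.E.D.

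*Proof of Theorem 3:* For $\kappa=\nu=0$, the solution of (17) is $Q\equiv I$, and $A=\Lambda$. Equation (18) is then linear and has a global solution. Subtracting (18) from (19) gives $Y\equiv D$. Since $\Gamma\succeq\sigma^4I$, we have $D(\tau)\succ0$. The matrix (20) equals $\Xi_tD_t^{-1/2}$, and the result follows from Lemma 5 and Slutsky's lemma. Q.E.D.

*Proof of Corollary 1:* Set $X=\hat C-C$, $\tilde W=U+\gamma MU$, and $\tilde G=\mathsf R^H\mathsf R=I+N$. Before clipping, the new value of $\|X\|_{\rm Fro}^2$ is $\operatorname{Tr}[(\tilde G^{-1}\tilde F)^2]$, where

$$\tilde F=\hat C+2\gamma H-\tilde W^H\Pi\tilde W=X+\gamma(H_\perp+H_\perp^H)-\gamma^2U^HM\Pi MU.$$

Clipping is a projection onto a convex set that contains the new matrix $C$. We thus have (28) with $u=0$ and without the shift $m^{-1/2}I$, and the rest of the proof of Lemma 3 applies. Iteration gives the first assertion.

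For the second, the factor $(1+\gamma\hat\sigma^2)^{-1}$ is $1+O(1/m)$ in every $L^k$ norm. It therefore preserves the conclusion of Lemma 1 for large $m$, and the bound is trivial for bounded $m$. Finally, $I+\gamma M=(I+\gamma xx^H)/(1+\gamma\hat\sigma^2)$. Q.E.D.

*Proof of Corollary 2:* Lemma 5 with $p=m$ gives $Z=O_P(\sqrt\gamma)$ and $\Delta=O_P(\gamma)$. Hence, $P_t\to\Pi$ and $\hat\theta_j\to\theta_j$ in probability. Since $Q^HQ-I=\Delta-Z^HZ$, we also have $\Pi(P_t-\Pi)\Pi=O_P(\gamma)$.

Evaluate $e$ and $e'$ at $\theta_j$, and put $\alpha_j=2\|\Pi^\perp e'\|^2$. A Taylor expansion of the equation satisfied by the minimizer, as in [1, eq. (72)], gives

$$\hat\theta_j-\theta_j=\frac2{\alpha_j}\operatorname{Re}\big(e'^HZ\,V^He\big)+o_P(\sqrt\gamma).$$

Since $Y=D$, the variable $\gamma^{-1/2}(\hat\theta_j-\theta_j)$ is asymptotically Gaussian with mean zero and variance $e^HVD(\tau)V^He/\alpha_j>0$. Because $P_t^2-P_t=\gamma mW_tD_tW_t^H$, this is also the limit in probability of $\hat v_j/\gamma$. Q.E.D.

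*Proof of Corollary 3:* Let $\psi_t(\omega)=e^H(I-P_t)e$ at $\theta=\theta_0+\omega/n$. All derivatives of $e$ with respect to $\omega$ have norm at most one. By Theorem 2, the derivatives of $\psi_t$ up to order three are $O_P(1)$ uniformly in $\omega$. At each point, those up to order two differ from the derivatives of $e^H\Pi^\perp e$ by $O_P(n^{-1/2})$.

Consequently, $\psi_t$ and its first two derivatives converge in probability, uniformly on compact sets. The limit $\psi(\omega)$ is the squared distance in $L^2[0,1]$ from $z\mapsto e^{i\omega z}$ to the span of the functions $e^{i\omega_jz}$. Exponentials with distinct frequencies and their products with $z$ are linearly independent. Thus, $\psi$ vanishes only at the points $\omega_j$, and $\psi''(\omega_j)>0$.

The minimizer $\hat\omega_j$ therefore tends to $\omega_j$ in probability, and $\psi_t'(\hat\omega_j)=0$ with probability tending to one. Since $\psi_t'(\omega_j)=O_P(n^{-1/2})$, the mean value theorem gives $\hat\omega_j-\omega_j=O_P(n^{-1/2})$. Division by $n$ completes the proof. Q.E.D.
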